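\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\hD}{\widehat\Delta}
\allowdisplaybreaks

\begin{document}
\title{Tight Batch-Size Dependence of the Sample Complexity of (Natural) Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mini-batch sampling was shown to improve the sample complexity bounds of actor-critic (AC) and natural actor-critic (NAC) algorithms. Single-sample AC later reached the same dependence on the accuracy, which leaves open whether the batch matters. This paper shows that it can matter exponentially in the horizon, and determines by how much. Consider discounted MDPs with $S$ states, uniform restarts and an exact critic. We prove that NAC with on-policy batches of size $B\le S$ and any fixed stepsize needs $\Theta((S/B)^n)$ iterations in the worst case to find an $\epsilon$-optimal policy. Here $n\approx\log(1/\epsilon)/\log(1/\gamma)$ is an explicit integer. The sample complexity therefore falls from $\Theta(S^n)$ at $B=1$ to $\mathcal O(S)$ at $B=S$. The cause is that an on-policy actor weights each state by its visitation frequency, and this frequency changes during learning. The same law holds on two-action MDPs for a broad class of actors, whatever their parameterization or mirror map. In particular, AC needs $\widetilde\Theta(S^n)$ iterations at every batch size, and no smooth scalar parameterization of the action probabilities makes policy gradient with standard stepsizes run in polynomial time.
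\end{abstract}

\section{Introduction}

Reinforcement learning seeks a policy with high expected return in a Markov decision process (MDP). Policy gradient (PG) methods approach this problem by gradient ascent. Actor-critic (AC) algorithms \citep{konda} obtain the gradient from a learned value function, and natural actor-critic (NAC) algorithms \citep{peters,bhatnagar} also precondition it by the inverse Fisher matrix, as in natural policy gradient (NPG) \citep{kakade}. In on-policy implementations, the gradient and the Fisher matrix are computed from a batch of states visited by the current policy.

\citet{xu} argued that the size of this batch affects the order of the sample complexity. They proved better bounds for mini-batch AC and NAC than were known at the time, and attributed the gain to the control of bias and variance. Their comparison, however, is between upper bounds. Single-sample AC was later shown to reach a stationary point with the same $\widetilde{\mathcal O}(\epsilon^{-2})$ samples \citep{chen21,olshevsky,chenzhao}. This suggests that the mini-batch may only be a convenience of the analysis. Deciding the question requires a lower bound.

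\begin{itemize}
\item We determine the worst-case complexity of tabular NAC as a function of the batch size $B$ and the number of states $S$. For a fixed discount factor $\gamma$ and accuracy $\epsilon$, NAC needs $\Theta((S/B)^n)$ iterations and $\Theta(S^n/B^{n-1})$ samples, where $n\approx\log(1/\epsilon)/\log(1/\gamma)$. For two actions, $\gamma=0.9$ and $\epsilon=0.1$, the exponent is $n=20$. No constant stepsize, however large, avoids the lower bound. At constant accuracy, single-sample NAC is exponential in the horizon while large-batch NAC is polynomial.
\end{itemize}

A second question is why policy optimization can be slow at all. \citet{li} proved that softmax PG can take super-exponential time on MDPs with three actions, whereas exact NPG is fast \citep{agarwal}. This contrast points to the softmax parameterization, and suggests that a different parameterization or geometry is the remedy.

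\begin{itemize}
\item We identify an obstruction that is independent of the parameterization. Call an actor \emph{visit-weighted} if its policy at a state is a monotone function of the advantages accumulated over the visits to that state. All such actors that solve a two-armed bandit at rate $\mathcal O(1/t)$ have the \emph{same} exponent $n$ on two-action MDPs. They include softmax AC, NAC with or without damping, on-policy mirror descent, and PG under smooth scalar parameterizations. Conversely, a one-line change that removes the visit weighting makes single-sample NAC polynomial.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Worst-case number of iterations to reach a globally $\epsilon$-optimal policy$^{1,2}$}
\label{tab}
\begin{tabular}{llcl}
\toprule
Algorithm & Reference & Actions & Iterations\\
\midrule
Exact softmax PG & \citet{li} & 3 & at least $S^{2^{\Omega(H)}}$\\
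Exact PG, smooth scalar parameterization$^3$ & This paper & 2 & $\Theta(S^n)$\\
AC and damped NAC, any batch size & This paper & 2 & $\widetilde\Theta(S^n)$\\
\midrule
NPG, all states updated & \citet{agarwal} & any & $\mathcal O(1)$\\
NAC, batch size $B$ & This paper & any & $\Theta((S/B)^n)$\\
NAC, $B=1$, elapsed-time stepsize & This paper & any & $\widetilde{\mathcal O}(S)$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.95\textwidth}{\footnotesize
$^1$Restarts are uniform and the critic is exact. Only the dependence on $S$ and $B$ is shown.
$^2$Here $H=1/(1-\gamma)$, and $n$ is defined in \eqref{eq:n}. The first row is for $\epsilon=0.07/H$ in our normalization.
$^3$Under Assumption~\ref{as:tail}. Without it, there is still no polynomial bound (Theorem~\ref{thm:ac}).}
\end{table}

Table~\ref{tab} summarizes the results. The main new technique is a pair of states that multiplies a delay by $S/B$. The first state is visited often while it receives misleading information. When the correct information arrives, the second state learns a shortcut that bypasses the first. The first state must then undo what it has learned with $S/B$ times fewer visits. Each pair costs one factor of $\gamma$ in value, so about $n$ delays can be composed. The matching upper bound shows that no MDP can do more than this.

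\subsection{Related Work}

\textbf{AC and NAC.} Besides the works above, recent analyses of single-loop algorithms obtain the rate $\epsilon^{-2}$ for global optimality \citep{kumar,hamza}. They concern the dependence on $\epsilon$, whereas we fix $\epsilon$ and find the dependence on the size of the problem. Many tabular analyses let the actor update every state from a stored critic \citep{khodadadian,lan,lilan}, which removes the effect studied here. \citet{block} update one sampled state per iteration and also consider on-policy sampling. Their linear rates use geometrically increasing stepsizes, which erase old updates and are outside our class. We are not aware of an earlier lower bound for NAC that is tight in the batch size.

\textbf{Policy gradient.} \citet{mei} proved an $\mathcal O(1/t)$ rate for softmax PG with a trajectory-dependent constant, and \citet{escort} proposed another parameterization to avoid its plateaus. The closest lower bound is that of \citet{li}. We borrow from it the use of a chain, of replicated states to create an initial delay, and of auxiliary states to raise a visitation frequency. The closest idea is due to \citet{laroche}, who observed that PG unlearns no faster than it learns, and that this compounds in a stylized model with prescribed value targets. Slow unlearning alone does not give a lower bound in an MDP, since exact NPG has the same property and is fast. The additional ingredient here is the change in visitation. Lack of forgetting also causes slow convergence in games \citep{cai}.

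\textbf{Asynchronous stochastic approximation.} For Q-learning with stepsize $1/t$, \citet{evendar} gave an upper bound in which the covering time is raised to a power of order $\log(1/\epsilon)/(1-\gamma)$. Our upper bound uses a similar division into epochs of growing length.

\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}

An MDP has $S$ states, $A\ge2$ actions, a kernel $\mathsf P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The initial distribution $\xi$ is uniform, so reaching states is not a difficulty. Values are normalized to $[0,1]$:
\[
V_\pi(s)=(1-\gamma)\E_\pi\Big[\sum_{k\ge0}\gamma^kr(s_k,a_k)\,\Big|\,s_0=s\Big],\qquad
Q_\pi(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}\mathsf P(s'|s,a)V_\pi(s').
\]
The objective is $J(\pi)=\frac1S\sum_sV_\pi(s)$, and $V^*,J^*$ are the optimal values. The visitation distribution $d_\pi$ is stationary for the restart kernel $\widetilde{\mathsf P}=\gamma\mathsf P+(1-\gamma)\xi$, that is,
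\begin{equation}\label{eq:flow}
d_\pi(s)=\frac{1-\gamma}{S}+\gamma\sum_{s',a}d_\pi(s')\pi(a|s')\mathsf P(s|s',a).
\end{equation}
We write $V_t,Q_t,d_t$ for these quantities at the $t$-th policy $\pi_t$. With two actions $\{0,1\}$, let $p_t(s)=\pi_t(1|s)$ and $\Delta_t(s)=Q_t(s,1)-Q_t(s,0)$.

\subsection{Actor-Critic and Natural Actor-Critic Algorithms}

Let $\pi_w$ be the tabular softmax policy with the logit of action $0$ fixed at zero, and let $\psi_t=\nabla_w\log\pi_{w_t}$. Algorithm~\ref{alg} has the actor updates of \citet{xu}, together with the undamped version of their NAC update. To isolate the actor, we replace their temporal difference error by an advantage supplied by the critic.

\begin{algorithm}[t]
\caption{Mini-batch AC and NAC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} batch size $B$, stepsizes $\alpha_t$, damping $\lambda>0$. \textbf{Initialize:} $w_0=0$.
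\FOR{$t=0,1,\dots$}
\STATE \textbf{Critic:} obtain $\widehat Q_t$ and set $\widehat{\mathsf A}_t(s,a)=\widehat Q_t(s,a)-\sum_{a'}\pi_t(a'|s)\widehat Q_t(s,a')$.
\STATE \textbf{Sampling:} draw $s_j\sim d_t$ and $a_j\sim\pi_t(\cdot|s_j)$, independently for $j=1,\dots,B$.
\STATE $\widehat\nabla_t=\frac1B\sum_j\widehat{\mathsf A}_t(s_j,a_j)\psi_t(s_j,a_j)$ and $F_t=\frac1B\sum_j\psi_t(s_j,a_j)\psi_t(s_j,a_j)^\top$.
\STATE \textbf{Option I (AC):} $w_{t+1}=w_t+\alpha_t\widehat\nabla_t$.
\STATE \textbf{Option II (NAC):} $w_{t+1}=w_t+\alpha_tF_t^\dagger\widehat\nabla_t$.
\STATE \textbf{Option III (damped NAC):} $w_{t+1}=w_t+\alpha_t(F_t+\lambda I)^{-1}\widehat\nabla_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $A>2$, we average each summand in line 5 over $a_j\sim\pi_t(\cdot|s_j)$. In either case $F_t$ is block diagonal, and the block of a state is invertible if that state is sampled and zero otherwise. Since $\widehat{\mathsf A}_t$ is linear in $\psi_t$, Option II becomes
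\begin{equation}\label{eq:nac}
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\alpha_t\one\{s\text{ is in the batch}\}\widehat Q_t(s,a)\big).
\end{equation}
This is also the KL-penalized proximal update, solved exactly on the sampled states. For \eqref{eq:nac} we also allow \emph{Markovian batches}, each consisting of the next $B$ restart-to-restart segments of a single sample path of $\widetilde{\mathsf P}$.

\subsection{Technical Assumptions}

Our general results concern two-action MDPs. Let $\F_t$ be the history up to and including the critic's estimate $\hD_t(s)\in[-1,1]$ of $\Delta_t(s)$, and let $\E_t=\E[\,\cdot\,|\F_t]$. The critic is \emph{$\zeta$-accurate} if always $|\hD_t-\Delta_t|\le\zeta$. It is \emph{sign-safe} if always $\hD_t\Delta_t\ge0$.

\begin{assumption}[Visit-weighted actor]\label{as:visit}
There are a nondecreasing link $\sigma:\mathbb R\to[0,1]$ with $p_0:=\sigma(0)\in(0,1/2]$ and weights $c_t(s)$ such that
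\[
p_t(s)=\sigma(y_t(s)),\qquad y_0(s)=0,\qquad y_{t+1}(s)=y_t(s)+c_t(s)\hD_t(s).
\]
There are also $K\ge2$, an integer $b\ge1$ and deterministic $\beta_t\in(0,1]$ with $\Gamma_t:=\sum_{u<t}\beta_u\to\infty$, such that $m_t(s):=\beta_t\min\{1,b\,d_t(s)\}$ satisfies:
\begin{enumerate}
\item[(W1)] $0\le c_t(s)\le K(1+|y_t(s)|)$;
\item[(W2)] $m_t(s)/K\le\E_tc_t(s)\le Km_t(s)$;
\item[(W3)] $\E_t|p_{t+1}(s)-p_t(s)|\le Km_t(s)$.
\end{enumerate}
\end{assumption}

We call $y_t(s)$ the \emph{tally} of $s$ and $b$ the \emph{effective batch size}. The actor is \emph{bounded} if $c_t(s)\le K$ always. Throughout, $b$ divides $S$, and $D=S/b$.

\begin{assumption}\label{as:tail}
For all $y>0$, $\max\{\sigma(-y),1-\sigma(y)\}\le K/y$.
\end{assumption}

Assumption~\ref{as:tail} says that the link solves a two-armed bandit at rate $\mathcal O(1/t)$. The next proposition, proved in Appendix~\ref{app:ex}, gives examples.

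\begin{proposition}\label{prop:ex}
The following actors satisfy Assumption~\ref{as:visit}, provided that $\sum_t\alpha_t=\infty$.
\begin{enumerate}
\item[(a)] NAC with any constant $\alpha>0$, with $b=B$, $\beta_t=\min\{1,\alpha\}$ and $K=2$. For Markovian batches, $K=\max\{2,H\}$.
\item[(b)] Dual averaging on the sampled states, $c_t(s)=\one\{s\text{ is in the batch}\}$, with any link. Here $b=B$, $\beta_t=1$ and $K=2$.
\item[(c)] AC with $\alpha_t\le1$, with $\beta_t=\alpha_t$ and $K=11$; and damped NAC with $\alpha_t\le\lambda$, with $\beta_t=\alpha_t/\lambda$ and $K=11(1+1/\lambda)$. In both cases $b=1$ for every $B$.
\item[(d)] Exact PG, $w_{t+1}(s)=w_t(s)+\alpha_td_t(s)f'(w_t(s))\Delta_t(s)$ with $w_0=0$ and $\alpha_t\le1/2$, for any parameterization $p=f(w)$ with $f:\mathbb R\to[0,1]$, $|f''|\le1$, $f(0)\le1/2$ and $f'(0)>0$. Here $b=1$, $\beta_t=\alpha_t$ and $K=3$.
\end{enumerate}
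The actors in (a), (b) and (d) are bounded. Those in (a) and (c) satisfy Assumption~\ref{as:tail}.
\end{proposition}

Case (b) contains mirror descent with Tsallis or log-barrier mirror maps. It also contains acting greedily with respect to the average of past value estimates.

\section{Main Results}

Let $G=(1-p_0)/(1-\gamma p_0)$, with $p_0=1/A$ for Algorithm~\ref{alg}. This is the largest possible suboptimality of the initial policy at a state. We define the integer $n$ by
\begin{equation}\label{eq:n}
G\gamma^{n+1}<\epsilon<G\gamma^n,
\end{equation}
and assume that $n\ge3$. This covers all $\epsilon<G\gamma^3$ except the points $G\gamma^k$. Let $T_\epsilon$ be the least $t$ such that $J^*-\E J(\pi_t)\le\epsilon$ on every MDP with $S$ states, $A$ actions and discount factor $\gamma$. In order-level statements, $\gamma,\epsilon,A,K,p_0$ and $\lambda$ are fixed, $S/b$ is sufficiently large, and $\widetilde\Theta$ hides powers of $\log(S/b)$.

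\subsection{Convergence Analysis of Visit-Weighted Actors}

We first give the general law at the level of orders. Theorems~\ref{thm:lower} and~\ref{thm:upper} in Appendix~\ref{app:main} have explicit constants and allow varying stepsizes and inexact critics.

\begin{theorem}\label{thm:law}
Consider two-action MDPs and an exact critic. Suppose Assumptions~\ref{as:visit} and~\ref{as:tail} hold with $\beta_t=\beta$. Then
\[
T_\epsilon=\widetilde\Theta\big(\beta^{-1}(S/b)^n\big).
\]
If the actor is bounded, then $T_\epsilon=\Theta\big(\beta^{-1}(S/b)^n\big)$.
\end{theorem}

The exponent has a simple explanation. Value iteration needs about $n$ sweeps to reach accuracy $\epsilon$. Suppose that a sweep of the actor is completed at time $L$. By then a frequently visited state may have built up a tally of order $L$ for the wrong action. If that state is afterwards updated only at rate $b/S$, the next sweep ends at time $LS/b$. The upper bound shows that nothing worse can happen. The lower bound shows that the actor's own visitation distribution can make this happen in every sweep.

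The hard MDP depends on the actor only through $K$, $b$, $p_0$ and whether it is bounded. It does not otherwise depend on the link or on the stepsizes.

\subsection{Convergence Analysis of AC}

\begin{theorem}\label{thm:ac}
Consider two-action MDPs and an exact critic.
\begin{enumerate}
\item[(i)] For every batch size, AC with constant $\alpha\le1$ and damped NAC with constant $\alpha\le\lambda$ have $T_\epsilon=\widetilde\Theta(S^n/\alpha)$.
\item[(ii)] Exact PG as in Proposition~\ref{prop:ex}(d), with constant $\alpha$, has $T_\epsilon=\Theta(S^n/\alpha)$ under Assumption~\ref{as:tail}.
\item[(iii)] Fix $K$ and any link, not necessarily satisfying Assumption~\ref{as:tail}. No actor satisfying Assumption~\ref{as:visit} with $b=1$ has $T_\epsilon$ bounded by a polynomial in $S$, $H$ and $1/\epsilon$.
\end{enumerate}
\end{theorem}

\textbf{Comparison with existing results for PG:} The lower bound of \citet{li} is larger than ours, but it concerns softmax PG with three actions. Theorem~\ref{thm:ac} covers all the parameterizations in Proposition~\ref{prop:ex}(d) and is tight. At their accuracy, Theorem~\ref{thm:upper} bounds two-action softmax PG by $\alpha^{-1}(SH)^{\mathcal O(H\log H)}$ iterations, so their third action is necessary. Projected PG is polynomial \citep{agarwal}. It violates Assumption~\ref{as:visit} because the projection discards the tally.

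\textbf{Comparison with existing results for AC:} The bounds of \citet{xu} and \citet{chenzhao} for AC concern stationary points, so there is no conflict. The global bound of \citet{xu} for damped NAC contains a term proportional to $\lambda$. Its constant requires a uniform lower bound on the nonzero Fisher eigenvalues, which softmax policies do not have.

\subsection{Convergence Analysis of NAC}

\begin{theorem}\label{thm:nac}
Consider NAC with $A\ge2$ actions, an exact critic, any constant stepsize $\alpha>0$, and i.i.d.\ or Markovian batches of size $B$. Then, with constants that depend only on $\gamma,\epsilon$ and $A$,
\[
T_\epsilon=\Theta\big(\max\{1,1/\alpha\}\,(S/B)^n\big).
\]
For $\alpha\ge1$, the total sample complexity is $BT_\epsilon=\Theta(S^n/B^{n-1})$. The upper bound holds for every divisor $B$ of $S$, including $B=S$.
\end{theorem}

Theorem~\ref{thm:nac} counts the actor's samples. For two actions, it remains true up to logarithms when the critic uses simulator rollouts and these are counted too (Appendix~\ref{app:nac}).

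\textbf{Comparison with existing results for NAC:} Theorem~\ref{thm:nac} confirms the view of \citet{xu} that mini-batches improve the order of the sample complexity, but for a different reason. The gain does not come from lower variance, since exact PG has no variance and still pays $S^n$. It comes from the inverse Fisher matrix, which cancels the visit counts of the states in the batch. This reduces the ratio between the largest and smallest update rates from order $S$ to order $S/B$.

The next proposition shows that equalizing the update rates is enough.

\begin{proposition}\label{prop:fix}
Consider \eqref{eq:nac} with an exact critic, and any $\gamma,\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\alpha=1$ and $T=\lceil2H(1+\log A)/\epsilon\rceil$, and use i.i.d.\ batches with $B\ge SH\log(2ST/\epsilon)$. Then $J^*-\E J(\pi_T)\le\epsilon$.
\item[(ii)] Follow one sample path of $\widetilde{\mathsf P}$, and at time $t$ update only the current state. Let the stepsize be the time since the previous visit to that state, or $t+1$ at a first visit. Then
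\[
\E\|V^*-V_T\|_\infty\le\frac{SH^2(2+\log(ST))+H\log A}{T}.
\]
\end{enumerate}
\end{proposition}

Part (i) is essentially the NPG bound of \citet{agarwal}. The stepsize in part (ii) resembles the lazy updates used in sparse online learning \citep{langford}.

\textbf{Comparison with existing results for NPG:} The dimension-free rate of NPG does not survive small on-policy batches, even with an exact critic. Take $A=2$, $\epsilon=0.1$, $H\ge3$ and $n=\lfloor H\rfloor$ in Theorem~\ref{thm:lower}, so that $G\gamma^n\ge1/8$. There is then an absolute constant $C$ such that NAC needs at least $(S/B)^{\lfloor H\rfloor/2}$ iterations whenever $S/B\ge H^C$. Both methods in Proposition~\ref{prop:fix} use $\widetilde{\mathcal O}(SH^2)$ samples on the same MDPs.

\section{Conclusion}

We have found the exact order of the worst-case complexity of tabular NAC in the number of states and the batch size, and shown that the same exponent governs a broad class of on-policy actors. The lower bound is specific to this class and is not information-theoretic. It does not cover actors that forget, that normalize with a long-running Fisher estimate, or that use raw temporal difference errors. It also requires $S/b$ to exceed a polynomial of high degree, which we have not tried to reduce. The behavior when $S/b$ is small compared with the horizon remains open, as does the effect of sharing parameters across states.

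\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

\textbf{Cases (a) and (b).} State $s$ is in an i.i.d.\ batch with probability $1-(1-d_t(s))^B$. This lies between $\frac12\min\{1,Bd_t(s)\}$ and $\min\{1,Bd_t(s)\}$. In case (b) we have $|p_{t+1}-p_t|\le c_t\le1$, so (W1)--(W3) hold.

We prove (a) in a form needed later. Suppose there are $A$ actions, and that all actions other than $1$ are copies of action $0$ with the same critic value. Then \eqref{eq:nac} has
\[
c_t(s)=\min\{1,\alpha\}\one\{s\text{ is in the batch}\},\qquad
\sigma(y)=\frac{e^{\max\{1,\alpha\}y}}{e^{\max\{1,\alpha\}y}+A-1}.
\]
Again $|p_{t+1}-p_t|\le c_t\le1$. Both tails of $\sigma$ are at most $Ae^{-y}\le A/y$. So both assumptions hold with $K=A$ and $p_0=1/A$.

A restart-to-restart segment visits $s$ exactly $Hd_t(s)$ times in expectation. Given one visit, the expected number of visits is between $1$ and $H$. The segment therefore contains $s$ with probability in $[d_t(s),Hd_t(s)]$, and $K=\max\{A,H\}$ suffices for Markovian batches.

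\textbf{Case (c).} Fix $s$. Its Fisher entry is $F=\frac1B\sum_j\one\{s_j=s\}(a_j-p_t)^2\in[0,1]$, and $\E_tF=d_tp_t(1-p_t)$. Since $\widehat{\mathsf A}_t(s,a)=(a-p_t)\hD_t$, the update is $w_{t+1}=w_t+\beta_t\chi F\hD_t$. Here $\chi=1$ for AC, and $\chi=\lambda/(F+\lambda)\in[\lambda/(1+\lambda),1]$ for damped NAC.

Put $y(w)=2w+2\sinh w$. Then $y'=1/(p(1-p))\le4+|y|$ and $|(\log y')'|\le1$. As $|w_{t+1}-w_t|\le1$, the mean value theorem gives $c_t=\beta_t\chi Fy'(\tilde w)$ with $y'(\tilde w)/y'(w_t)\in[1/e,e]$. This proves (W1) and (W2), and $|p_{t+1}-p_t|\le\beta_tF$ proves (W3). For $w>0$, both tails at $y(w)$ are at most $e^{-w}\le2/y(w)$.

\textbf{Case (d).} Since $0\le f\le1$ and $|f''|\le1$, we have $f'^2\le2$. Let $I$ be the maximal interval around $0$ on which $f'>0$. Because $f'$ is bounded and Lipschitz, $y(w)=\int_0^wdu/f'(u)$ maps $I$ onto $\mathbb R$. Set $\sigma=f\circ y^{-1}$. A step has length at most $f'(w_t)/2$, so $f'/f'(w_t)\in[1/2,3/2]$ along it. Hence the iterates stay in $I$, $c_t/(\alpha_td_t)\in[2/3,2]$, and $|p_{t+1}-p_t|\le3\alpha_td_t$. \qed

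\section{Supporting Lemmas}

We write $x_-=\max\{-x,0\}$.

\begin{lemma}\label{lem:comp}
Let $X_t\ge0$ be integrable and $\F_{t+1}$-measurable. Put $U_T=1+\sum_{t<T}X_t$ and $\bar U_T=1+\sum_{t<T}\E_tX_t$. Let $W\ge2$ and $\eta\in(0,1)$. Take $\ell=\lceil\log_2W\rceil$; if $X_t\le K$ for all $t$, one may take $\ell=1$. Each of the following holds with probability at least $1-\eta$, simultaneously for all $T$ with $\bar U_T\le W$:
\begin{enumerate}
\item[(a)] $U_T\le(4K\ell/\eta)\bar U_T$;
\item[(b)] $\bar U_T\le(4K\ell/\eta)U_T$, provided that $X_t\le KU_t$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\bar U_{t+1}$ and $U_t$ are $\F_t$-measurable. So for $j=1,\dots,\lceil\log_2W\rceil$,
\[
\E\Big[1+\sum_tX_t\one\{\bar U_{t+1}\le2^j\}\Big]\le2^j,\qquad
\E\Big[1+\sum_t(\E_tX_t)\one\{U_t\le2^j\}\Big]\le(1+K)2^j,
\]
where the second bound uses $X_t\le KU_t$. Apply Markov's inequality at level $\eta/\ell$ for each $j$. For (a), choose $j$ with $2^{j-1}\le\bar U_T\le2^j$. For (b), choose $j$ with $2^{j-1}\le U_T\le2^j$; if $U_T>W$ there is nothing to prove.

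Now suppose $X_t\le K$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum_{t<T}(X_t-2\E_tX_t)/K)$ and $\exp(\sum_{t<T}(\frac12\E_tX_t-X_t)/K)$ are supermartingales. By Ville's inequality, each stays below $1/\eta$ with probability at least $1-\eta$. This gives (a) and (b) with the factor $2+2K\log(1/\eta)\le4K/\eta$.
\end{proof}

The next lemma bounds the traffic that a state sends through the action it is learning to avoid. We allow a weaker form of Assumption~\ref{as:tail}: for some $\omega\in(0,1]$,
\begin{equation}\label{eq:tail}
\max\{\sigma(-y),1-\sigma(y)\}\le Ky^{-\omega}\quad\text{for all }y>0.
\end{equation}
Let $\Psi(x)=\int_1^{1+x}u^{-\omega}du$. This function is increasing and concave, with $\Psi(0)=0$.

\begin{lemma}\label{lem:leak}
Suppose Assumption~\ref{as:visit} and \eqref{eq:tail} hold. Let $T_0\le T_1$ be bounded stopping times with $\Gamma_{T_1}\le L$. If $\hD_t(s)\ge h>0$ for $T_0\le t<T_1$, then
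\[
\E\Big[\sum_{T_0\le t<T_1}m_t(s)(1-p_t(s))\,\Big|\,\F_{T_0}\Big]\le\frac{3K^4}{h}\big(1+y_{T_0}(s)_-+\Psi(L)\big).
\]
The same holds with $\hD_t$, $1-p_t$ and $y_{T_0}$ replaced by $-\hD_t$, $p_t$ and $-y_{T_0}$.
\end{lemma}

\begin{proof}
By (W2) and $c_t\le(y_{t+1}-y_t)/h$, the left side is at most $K/h$ times the conditional expectation of $\sum_t(y_{t+1}-y_t)(1-p_t)$. The tally is nondecreasing on this interval. Let $Y=(y_{T_0})_-$.

By (W1), the steps that start below $1$ have total length at most $(Y+1)+K(1+\max\{Y,1\})\le3K(1+Y)$.

If $y_t\ge1$, then $y_{t+1}\le3Ky_t$, so $1-p_t\le3K^2u^{-\omega}$ for all $u\in[y_t,y_{t+1}]$. These steps cover an interval in $[1,\infty)$ of length at most $\sum_tc_t$. They therefore contribute at most $3K^2\Psi(\sum_tc_t)$. By (W2) and concavity, this has conditional expectation at most $3K^2\Psi(KL)\le3K^3\Psi(L)$. The second statement is symmetric.
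\end{proof}

Let $a^*(s)$ be an optimal action, $e_t=V^*-V_t$, and $(P^*e)(s)=\sum_{s'}\mathsf P(s'|s,a^*(s))e(s')$. Then
\begin{equation}\label{eq:q}
Q_t(s,a^*(s))=V^*(s)-\gamma P^*e_t(s).
\end{equation}
The last lemma is a statewise form of the standard analysis of NPG \citep{agarwal}.

\begin{lemma}\label{lem:mono}
(a) Under Assumption~\ref{as:visit} with a sign-safe critic, $e_{t+1}\le e_t$ at every state.

(b) Let $\pi_0$ be uniform and $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\alpha_t(s)Q_t(s,a)}$, with arbitrary $\alpha_t(s)\ge0$. Then $e_{t+1}\le e_t$, and for all $s$ and $T$,
\begin{equation}\label{eq:regret}
\sum_{t<T}\alpha_t(s)\big[e_{t+1}(s)-\gamma P^*e_t(s)\big]\le\log A.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar Q_t(s)=\sum_a\pi_{t+1}(a|s)Q_t(s,a)$. In (a), $\bar Q_t-V_t=(p_{t+1}-p_t)\Delta_t\ge0$. In (b), $\bar Q_t\ge V_t$ because exponential tilting increases the mean. Monotonicity of the Bellman operator of $\pi_{t+1}$ then gives $V_{t+1}\ge\bar Q_t\ge V_t$.

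In (b), the logarithm of the normalizing constant at $s$ equals $\alpha_t(s)\bar Q_t(s)-\mathrm{KL}(\pi_{t+1}(\cdot|s)\|\pi_t(\cdot|s))$. This is at most $\alpha_t(s)V_{t+1}(s)$. By \eqref{eq:q}, the $t$-th term of \eqref{eq:regret} is thus at most $\log\pi_{t+1}(a^*(s)|s)-\log\pi_t(a^*(s)|s)$. Sum over $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:main}

Theorem~\ref{thm:law} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below with $\Gamma_t=\beta t$.

\subsection{The Lower Bound}

\begin{theorem}[Precise lower bound]\label{thm:lower}
Suppose Assumption~\ref{as:visit} and \eqref{eq:tail} hold. Let $n\ge3$ be any integer with $\epsilon<G\gamma^n$. Put $\ell=1$ if the actor is bounded, and $\ell=\lceil2n\log_2D\rceil$ otherwise. Define
\[
\eta=\frac{(1-\gamma)(G\gamma^n-\epsilon)}{100\,nK^4\ell},\qquad\theta=\eta^{12},\qquad Z=(K/\theta)^{1/\omega}.
\]
Let $k_i=2$ for $i<n$ and $k_n=D$. Suppose that $L_1,\dots,L_n>0$ satisfy
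\begin{equation}\label{eq:L}
L_1\le\theta^3D,\qquad\frac{L_i}{D}+k_i\big(Z+\Psi(L_i)\big)\le\theta^3L_{i-1}\quad(2\le i\le n).
\end{equation}
Then there is a two-action MDP with $S$ states on which, for every $(\theta/2)$-accurate critic,
\[
J^*-\E\Big[\max_{t:\,\Gamma_t\le L_n}J(\pi_t)\Big]>\epsilon.
\]
If $\omega=1$ and $D\ge\theta^{-12}$, one may take $L_n=(\theta^3D/2)^n$.
\end{theorem}

\begin{proof}
We repeatedly use $\eta\le(1-\gamma)\gamma^3/(100nK^4\ell)$ to absorb constants. Condition \eqref{eq:L} implies that $L_i\le D^n$ for all $i$, that $L_i\ge2Z/\theta^3$ for $i<n$, and that $D\ge\theta^{-3}$. By \eqref{eq:tail},
\begin{equation}\label{eq:Z}
y_t(s)\le-Z\quad\Longrightarrow\quad p_t(s)\le\theta.
\end{equation}

\medskip\noindent\textbf{Step 1: the MDP.}
The MDP is a disjoint union of $b$ identical blocks of $D$ states. Let $N=\lceil\eta D\rceil$, $v_1=1-G$ and $v_i=\gamma v_{i-1}+2\eta$. Then $v_i\le\gamma^{i-1}(1-G)+2n\eta\le1$ for $i\le n+1$. A block has the following states. Rewards not mentioned are zero.
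\begin{itemize}
\item Two absorbing states $\top$ and $\bot$, with rewards $1$ and $0$.
\item $N$ \emph{seeds}. Action $1$ gives reward $1$ and stays in place. Action $0$ moves to $\bot$. ``Moving to $x_1$'' means moving to a uniformly random seed, and $V_t(x_1)$ is the average value of the seeds.
\item \emph{Chain states} $x_2,\dots,x_n$. At $x_i$, action $1$ moves to $x_{i-1}$. Action $0$ gives reward $v_i$, and moves to $\top$ with probability $v_i$ and to $\bot$ otherwise. Thus $Q_t(x_i,0)=v_i$.
\item \emph{Gates} $g_2,\dots,g_n$. At $g_i$, action $1$ moves to $x_{i-1}$, bypassing $x_i$. Action $0$ gives reward $u_i=\gamma v_{i-1}+2\theta$, and moves to $\top$ with probability $u_i$, to $x_i$ with probability $\theta$, and to $\bot$ otherwise. Note that $u_i+\theta\le v_i\le1$.
\item For each gate, $N$ \emph{feeders}, at which both actions move to that gate.
\item All remaining states are \emph{entries}. Each is a copy of a chain state $x_{n+1}$.
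\end{itemize}
There are $nN+2n\le2n\eta D$ states that are not entries.

Fix one block. For the rest of the proof, $d_t$ denotes the visitation distribution started uniformly in this block. It equals $b$ times the global one, so $m_t(s)=\beta_td_t(s)$. By \eqref{eq:flow},
\begin{align}
d_t(g_i)&=(1-\gamma)(1+\gamma N)/D\ge(1-\gamma)\gamma\eta,\label{eq:dg}\\
d_t(x_i)&=\frac{1-\gamma}{D}+\gamma\theta\,d_t(g_i)\big(1-p_t(g_i)\big)+\gamma\sum_{s\in\mathcal U_i}d_t(s)p_t(s).\label{eq:dx}
\end{align}
Here $\mathcal U_i=\{x_{i+1},g_{i+1}\}$ for $i<n$, and $\mathcal U_n$ is the set of entries. Hence $|\mathcal U_i|\le k_i$.

\medskip\noindent\textbf{Step 2: signals.}
Define $z^i_t=\gamma(V_t(x_i)-v_i)$ for $1\le i\le n$. For $i\ge2$, the construction gives
\begin{equation}\label{eq:gaps}
\Delta_t(x_i)=z^{i-1}_t-2\eta,\qquad
z^{i-1}_t-3\theta\le\Delta_t(g_i)\le z^{i-1}_t-2\theta,\qquad
z^i_t=\gamma p_t(x_i)\Delta_t(x_i).
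\end{equation}
The first identity also holds at the entries, with $i=n+1$.

A seed has value $(1-\gamma)p/(1-\gamma p)$. This is increasing and $H$-Lipschitz in $p$, and equals $v_1$ at $p_0$. A seed also has $\Delta_t\ge1-\gamma>\theta/2$, so its tally never decreases. Thus $z^1_t$ starts at $0$ and is nondecreasing.

We claim that for every $i$,
\begin{equation}\label{eq:latch}
z^i_t>\theta\quad\Longrightarrow\quad z^i_{t+1}\ge z^i_t.
\end{equation}
This holds for $i=1$. If $i\ge2$ and $z^i_t>\theta$, then $\Delta_t(x_i)>\theta$. So $\hD_t(x_i)>0$, and $p_{t+1}(x_i)\ge p_t(x_i)$. Also $z^{i-1}_t>\theta$, so $\Delta_{t+1}(x_i)\ge\Delta_t(x_i)$ by induction on $i$. This proves \eqref{eq:latch}.

Let $\tau_i$ and $\tau_i'$ be the first times at which $z^i_t>\theta$ and $z^i_t>\eta$, with $\Gamma_\infty=\infty$. Since $z^i_t>0$ forces $z^{i-1}_t>2\eta$, we have $\tau_1\le\tau_1'\le\tau_2\le\dots\le\tau_n$. From \eqref{eq:gaps}, \eqref{eq:latch} and the accuracy of the critic, for $2\le i\le n$:
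\begin{enumerate}
\item[(S1)] $\hD_t(g_i)\le-\theta/2$ for $t<\tau_{i-1}$, and $\hD_t(g_i)\ge\eta/2$ for $t\ge\tau_{i-1}'$;
\item[(S2)] $\hD_t(x_i)\le-\eta/2$ for $t<\tau_{i-1}'$;
\item[(S3)] $\hD_t(s)\le-\theta/2$ for $s\in\mathcal U_i$ and $t<\tau_i$.
\end{enumerate}
We will show that $\Gamma_{\tau_n}>L_n$ with probability at least $1-3n\eta$.

\medskip\noindent\textbf{Step 3: the seeds are slow.}
The seeds have total visitation at most $1$, so (W3) gives $\E z^1_t\le HK\Gamma_t/N\le\Gamma_t/(\eta^2D)$. Apply Markov's inequality at the last $t$ with $\Gamma_t\le L_1$. This yields
\begin{equation}\label{eq:seed}
\PP(\Gamma_{\tau_1}\le L_1)\le\theta^2/\eta^2\le\eta.
\end{equation}

\medskip\noindent\textbf{Step 4: the tallies when the signal arrives.}
Call $g_i$ \emph{open} at time $t$ if $y_t(g_i)\le0$, and put
\[
O^i_T=\sum_{t<T}\beta_t\one\{g_i\text{ is open at }t\}.
\]
By (S1), $g_i$ is open at all times $t\le\tau_{i-1}$. For each $i\ge2$ we apply Lemma~\ref{lem:comp} twice, with $W=D^{2n}$. In both applications $\bar U_T\le1+K\Gamma_T\le W$ whenever $\Gamma_T\le D^n$, and the factor $4K\ell/\eta$ is at most $\eta^{-2}$.

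First take $X_t=c_t(x_i)|\hD_t(x_i)|\one\{t<\tau_{i-1}'\}$. By (S2), $U_T=1-y_T(x_i)$ for $T\le\tau_{i-1}'$, so (W1) gives $X_t\le KU_t$. An open gate has $1-p_t(g_i)\ge1/2$. So if $t<\tau_{i-1}'$ and $g_i$ is open, then (W2), \eqref{eq:dg} and \eqref{eq:dx} give
\[
\E_tX_t\ge\frac{\eta}{2K}\cdot\beta_t\cdot\frac{\theta(1-\gamma)\gamma^2\eta}{2}\ge\beta_t\theta\eta^3.
\]
By Lemma~\ref{lem:comp}(b), with probability at least $1-\eta$,
\begin{equation}\label{eq:dig}
1-y_T(x_i)\ge\theta\eta^5O^i_T\qquad\text{for all }T\le\tau_{i-1}'\text{ with }\Gamma_T\le D^n.
\end{equation}

Next take $X_t'=c_t(g_i)\hD_t(g_i)_-\one\{g_i\text{ is open at }t\}$. By Lemma~\ref{lem:comp}(a), with probability at least $1-\eta$, for all $T$ with $\Gamma_T\le D^n$,
\begin{equation}\label{eq:gate0}
1+\sum_{t<T}X_t'\le\eta^{-2}\Big(1+K\sum_{t<T}\beta_t\hD_t(g_i)_-\one\{g_i\text{ is open at }t\}\Big).
\end{equation}
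Let $\mathcal E$ be the event that $\Gamma_{\tau_1}>L_1$ and that \eqref{eq:dig} and \eqref{eq:gate0} hold for all $i$. By \eqref{eq:seed}, $\PP(\mathcal E^c)\le2n\eta$. For the rest of this step we work on $\mathcal E$.

Let $t_0$ be the first time with $\Gamma_{t_0}\ge Z/\theta^2$. Then $\Gamma_{t_0}\le2Z/\theta^2\le L_1$, so $t_0<\tau_1$ and all gates are open up to time $t_0$. By \eqref{eq:dig}, $y_{t_0}(x_i)\le-Z$ for $2\le i\le n$. We claim that
\begin{equation}\label{eq:floor}
z^i_t\ge-\theta\qquad\text{for all }t\ge t_0\text{ and all }i.
\end{equation}
This is clear for $i=1$. For $i\ge2$ it follows from \eqref{eq:Z} and \eqref{eq:gaps} if $y_t(x_i)\le-Z$. Otherwise $\hD_u(x_i)>0$ at some time $u<t$. Then $\Delta_u(x_i)>-\theta/2$, so $z^{i-1}_u>\theta$. By \eqref{eq:latch}, $\Delta_t(x_i)\ge\Delta_u(x_i)>-\theta/2$, and \eqref{eq:floor} again follows.

By \eqref{eq:gaps} and \eqref{eq:floor}, $\hD_t(g_i)_-\le5\theta$ for $t\ge t_0$. A step of the gate that starts at a tally $y>0$ occurs after $t_0$. By (W1), it ends no lower than $y-5\theta K(1+y)\ge-1$. Considering the last such step before $T$, if there is one, gives $y_T(g_i)_-\le1+\sum_{t<T}X_t'$. With \eqref{eq:gate0}, we obtain
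\begin{equation}\label{eq:gate}
y_T(g_i)_-\le\eta^{-2}\big(1+2KZ/\theta^2+5K\theta O^i_T\big)\qquad\text{whenever }\Gamma_T\le D^n.
\end{equation}

\medskip\noindent\textbf{Step 5: the gate closes before the chain state recovers.}
Fix $2\le i\le n$, and let $t^*$ be the last time with $\Gamma_{t^*}\le L_i$. Put
\[
T_0=\min\{\tau_{i-1}',t^*\},\qquad T_1=\min\{\tau_i,t^*\},\qquad O=O^i_{T_0}.
\]
Let $\mathcal G\in\F_{T_0}$ be the event that
\[
O>L_{i-1},\qquad1-y_{T_0}(x_i)\ge\theta\eta^5O,\qquad1+y_{T_0}(g_i)_-\le\theta\eta^{-3}O.
\]
We bound the probability of $\mathcal B_i=\mathcal E\cap\{\Gamma_{\tau_{i-1}}>L_{i-1}\}\cap\{\Gamma_{\tau_i}\le L_i\}$. On $\mathcal B_i$ we have $T_0=\tau_{i-1}'$, $T_1=\tau_i$, and $O\ge\Gamma_{\tau_{i-1}}>L_{i-1}\ge2Z/\theta^3$. So \eqref{eq:dig} and \eqref{eq:gate} show that $\mathcal B_i\subseteq\mathcal G$.

Multiply \eqref{eq:dx} by $\beta_t$ and sum over $T_0\le t<T_1$. By (S1), Lemma~\ref{lem:leak} applies to $g_i$ with $h=\eta/2$. By (S3), its second form applies to each $s\in\mathcal U_i$ with $h=\theta/2$, and these states have $y_{T_0}(s)\le0$. Since $3K^4\le1/\eta$, we get on $\mathcal G$
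\begin{align*}
\E\Big[\sum_{T_0\le t<T_1}m_t(x_i)\,\Big|\,\F_{T_0}\Big]
&\le\frac{L_i}{D}+\frac{2\theta}{\eta^2}\big(1+y_{T_0}(g_i)_-+\Psi(L_i)\big)+\frac{2k_i}{\eta\theta}\big(1+\Psi(L_i)\big)\\
&\overset{(i)}{\le}\theta^3O+\frac{2\theta}{\eta^2}\big(\theta\eta^{-3}+\theta^3\big)O+\frac{2\theta^2}{\eta}O
\le3\theta^2\eta^{-5}O,
\end{align*}
where $(i)$ uses \eqref{eq:L} and the definition of $\mathcal G$. By (W2), the total weight $\sum_{T_0\le t<T_1}c_t(x_i)$ has conditional expectation at most $3K\theta^2\eta^{-5}O$ on $\mathcal G$.

On $\mathcal B_i$ we have $z^i_{T_1}>\theta$. Hence $p_{T_1}(x_i)>\theta$, and $y_{T_1}(x_i)>-Z$ by \eqref{eq:Z}. The total weight is then at least
\[
y_{T_1}(x_i)-y_{T_0}(x_i)\ge\theta\eta^5O-1-Z\ge\theta\eta^5O/2.
\]
Markov's inequality, conditionally on $\F_{T_0}$, gives $\PP(\mathcal B_i)\le6K\theta\eta^{-10}\le\eta$. Therefore
\[
\PP(\Gamma_{\tau_n}\le L_n)\le\PP(\mathcal E^c)+\sum_{i=2}^n\PP(\mathcal B_i)\le3n\eta.
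\]

\medskip\noindent\textbf{Step 6: the suboptimality.}
Suppose $\Gamma_{\tau_n}>L_n$. For every $t$ with $\Gamma_t\le L_n$, each entry has $\Delta_t<0$. Its value is therefore at most $v_{n+1}\le\gamma^n(1-G)+2n\eta$. Always playing action $1$ earns $\gamma^n$ from an entry. Averaging over states and blocks, the expected suboptimality of the best of these iterates is at least
\[
(1-3n\eta)(1-2n\eta)(G\gamma^n-2n\eta)\ge G\gamma^n-7n\eta>\epsilon.
\]

Finally, let $\omega=1$, $D\ge\theta^{-12}$ and $L_i=(\theta^3D/2)^i$. Then $L_i/D=\theta^3L_{i-1}/2$. Since $D/\log D\ge\theta^{-11}$,
\[
Z+\Psi(L_i)\le K/\theta+2n\log D\le\theta^{-2}(\log D)/8\le\theta^9D/8.
\]
For $i<n$, this gives $k_i(Z+\Psi(L_i))\le\theta^3L_1/2\le\theta^3L_{i-1}/2$. For $i=n\ge3$, it gives $k_n(Z+\Psi(L_n))\le\theta^3L_2/2\le\theta^3L_{n-1}/2$. So \eqref{eq:L} holds.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}[Precise upper bound]\label{thm:upper}
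Suppose Assumptions~\ref{as:visit} and~\ref{as:tail} hold. Let $n\ge1$ be any integer with $G\gamma^{n+1}<\epsilon<1$, and put
\[
\delta=\frac{\epsilon-G\gamma^{n+1}}{2n+2},\qquad C_0=\frac{4K^4H}{\delta^3}.
\]
Let the critic be sign-safe and $(\delta/2)$-accurate. Then on every two-action MDP with $S$ states, $J^*-\E J(\pi_T)\le\epsilon$ whenever $\Gamma_T\ge3C_0(2C_0D)^n$.
\end{theorem}

\begin{proof}
The initial policy plays $a^*(s)$ with probability at least $p_0$. By \eqref{eq:q}, $\|e_0\|_\infty\le1-p_0+p_0\gamma\|e_0\|_\infty$, so $\|e_0\|_\infty\le G$. By Lemma~\ref{lem:mono}, $e_t$ is nonincreasing.

Fix a state $s$ and deterministic times $\tau<T$. Let $\rho$ be the first time $t\ge\tau$ with $e_t(s)\le\gamma P^*e_\tau(s)+\delta$, capped at $T$. We claim that
\begin{equation}\label{eq:budget}
\sum_{\tau\le t<\rho}c_t(s)\le\frac{4K^2}{\delta^2}\Big(1+\sum_{t<\tau}c_t(s)\Big).
\end{equation}
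Suppose $a^*(s)=1$; the other case is symmetric. For $\tau\le t<\rho$, \eqref{eq:q} gives
\[
(1-p_t(s))\Delta_t(s)=e_t(s)-\gamma P^*e_t(s)>\delta.
\]
Hence $\hD_t(s)\ge\delta/2$, and $y_t(s)<K/\delta$ by Assumption~\ref{as:tail}. So all steps but the last have total weight at most $(2/\delta)(|y_\tau(s)|+K/\delta)$. By (W1), the last has weight at most $K(1+|y_\tau(s)|+K/\delta)$. Since $|y_\tau(s)|\le\sum_{t<\tau}c_t(s)$, this proves \eqref{eq:budget}.

Let $M_\tau(s)=\E\sum_{t<\tau}m_t(s)$. By \eqref{eq:flow}, $m_t(s)\ge\beta_t/(HD)$. Combining this with (W2) and \eqref{eq:budget} gives
\[
\PP(\rho=T)\,\frac{\Gamma_T-\Gamma_\tau}{HD}\le\E\sum_{\tau\le t<\rho}m_t(s)\le\frac{4K^4}{\delta^2}\big(1+M_\tau(s)\big).
\]
If $\rho<T$, then $e_T(s)\le\gamma P^*e_\tau(s)+\delta$. Otherwise $e_T(s)\le1$. Therefore
\begin{equation}\label{eq:sweep}
\E e_T(s)\le\gamma\max_{s'}\E e_\tau(s')+\delta+\delta\,\frac{C_0D(1+M_\tau(s))}{\Gamma_T-\Gamma_\tau}.
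\end{equation}

Let $t_0=0$, and let $t_k$ be the first time with $\Gamma_{t_k}-\Gamma_{t_{k-1}}\ge C_0D(1+\Gamma_{t_{k-1}})$. Since $\beta_t\le1$, we have $1+\Gamma_{t_k}\le(2C_0D)^k$. Since $M_\tau(s)\le\Gamma_\tau$, applying \eqref{eq:sweep} $n$ times gives $\max_s\E e_{t_n}(s)\le G\gamma^n+2n\delta$.

The last application costs no further factor of $D$, because $\frac1S\sum_sM_\tau(s)\le\Gamma_\tau/D$. Averaging \eqref{eq:sweep} over $s$ with $\tau=t_n$ gives
\[
J^*-\E J(\pi_T)\le G\gamma^{n+1}+(2n+1)\delta+\delta\,\frac{C_0(D+\Gamma_{t_n})}{\Gamma_T-\Gamma_{t_n}}.
\]
The last fraction is at most $1$ when $\Gamma_T\ge3C_0(2C_0D)^n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ac}}

Parts (i) and (ii) follow from Proposition~\ref{prop:ex} and Theorem~\ref{thm:law}.

For (iii), suppose that $T_\epsilon\le(2SH/\epsilon)^k$ for some integer $k\ge1$ and all $S$, $\gamma$ and $\epsilon\in(0,1)$. Consider the one-state MDP with $\gamma=1/2$ and $r(a)=a$, for which $J^*-J(\pi_t)=1-\sigma(y_t)$. By (W2), $\E|y_t|\le Kt$, so $y_t\le2Kt$ with probability at least $1/2$. It follows that $1-\sigma(2K(4/\epsilon)^k)\le2\epsilon$ for all $\epsilon\in(0,1)$. Exchanging the rewards bounds the other tail. Thus \eqref{eq:tail} holds with $\omega=1/k$ once $K$ is replaced by $16K$, and Assumption~\ref{as:visit} remains true after this replacement.

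Now fix $\gamma=1/2$, $n=1+8k^2$ and $\epsilon=G\gamma^n/2$, and let $D=S\to\infty$. Set $L_i=D^{1/2+(i-1)\omega/4}$. The quantities $1/\theta$, $Z$ and $\Psi(L_i)/L_i^{1-\omega}$ are at most polylogarithmic in $D$. Moreover,
\[
\frac{L_1}{D}=D^{-1/2},\qquad
\frac{L_i}{DL_{i-1}}=D^{\omega/4-1},\qquad
\frac{k_iL_i^{1-\omega}}{L_{i-1}}=k_iD^{\omega/4}L_i^{-\omega}\le2D^{-\omega/4},
\]
where the case $i=n$ uses $L_n^\omega=D^{2+\omega/2}$. So \eqref{eq:L} holds for large $D$. As $\Gamma_t\le t$, Theorem~\ref{thm:lower} gives $T_\epsilon>L_n\ge S^{2k}$. This is a contradiction for large $S$. \qed

\section{Proofs of Theorem~\ref{thm:nac} and Proposition~\ref{prop:fix}}\label{app:nac}

\begin{proof}[Proof of Theorem~\ref{thm:nac}]
Let $K=\max\{A,H\}$, $p_0=1/A$, $b=B$, $\beta=\min\{1,\alpha\}$ and $c_t(s)=\beta\one\{s\text{ is in the batch}\}$.

For the lower bound, take the MDP of Theorem~\ref{thm:lower} and make $A-1$ copies of action $0$. By Appendix~\ref{app:ex}, NAC on this MDP is a bounded actor satisfying both assumptions. The MDP and $\theta$ do not depend on $\alpha$. Hence $T_\epsilon>\beta^{-1}(\theta^3S/(2B))^n$ whenever $S/B\ge\theta^{-12}$.

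For the upper bound, consider any MDP with $A$ actions. The proof of Theorem~\ref{thm:upper} uses only $\|e_0\|_\infty\le G$, the monotonicity of $e_t$, (W2) and \eqref{eq:budget}. The first holds by the same argument, the second by Lemma~\ref{lem:mono}(b), and the third by Appendix~\ref{app:ex}.

It remains to prove \eqref{eq:budget}. The stepsize at $s$ is $\max\{1,\alpha\}c_t(s)$, so \eqref{eq:regret} holds with $c_t(s)$ in place of $\alpha_t(s)$. The bracket in \eqref{eq:regret} is always at least $-1$, and it exceeds $\delta$ for $\tau\le t<\rho-1$. Since $c_t(s)\le1$,
\[
\sum_{\tau\le t<\rho}c_t(s)\le1+\frac1\delta\Big(\log A+\sum_{t<\tau}c_t(s)\Big).
\]
This implies \eqref{eq:budget}.
\end{proof}

\textbf{Cost of the critic.} Let $A=2$, and choose $\epsilon'>0$ so that both $\epsilon\pm\epsilon'$ satisfy \eqref{eq:n}. Theorems~\ref{thm:lower} and~\ref{thm:upper} at these accuracies need only a sign-safe $\zeta$-accurate critic, where $\zeta$ depends on $\gamma$ and $\epsilon$. Such a critic is obtained from a $(\zeta/2)$-accurate one by setting to zero all estimates of magnitude at most $\zeta/2$. NAC uses estimates only at sampled states. By Hoeffding's inequality, $\mathcal O(\zeta^{-2}\log(BTH/\epsilon'))$ simulator rollouts per sampled state make all estimates used in $T$ iterations $(\zeta/2)$-accurate, with probability at least $1-\epsilon'$. On that event the run coincides with one in which every inaccurate estimate is replaced by the exact value. The expected suboptimalities of the two runs differ by at most $\epsilon'$. So both bounds carry over, at a logarithmic cost in samples.

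\begin{proof}[Proof of Proposition~\ref{prop:fix}]
Suppose that each visited state is updated with stepsize equal to the time since its previous visit. For a state $s$, let $t_1<\dots<t_k$ be its visit times in $[0,T)$, and put $t_0=-1$ and $t_{k+1}=T$. Let $R$ be the largest difference $t_j-t_{j-1}$ over all $j$ and all states. By \eqref{eq:regret},
\[
\sum_{j=1}^k(t_j-t_{j-1})\big[e_{t_j+1}(s)-\gamma P^*e_{t_j}(s)\big]\le\log A.
\]
For $t_{j-1}<u\le t_j$, monotonicity gives $e_{t_j}\le e_u$ and $e_{t_j+1}\ge e_{u+R}$. Let $E=\sum_{u<T}e_u$. Since $t_k\ge T-R$ and $0\le e_u\le1$, we obtain
\[
E(s)-R\le\gamma P^*E(s)+\log A.
\]
Taking the maximum over $s$ and using monotonicity again gives
\begin{equation}\label{eq:R}
\|e_T\|_\infty\le\|E\|_\infty/T\le H(R+\log A)/T.
\end{equation}

In (i), every state is in every batch with probability at least $1-STe^{-B/(SH)}\ge1-\epsilon/2$. On that event all elapsed times equal $\alpha=1$, so \eqref{eq:R} holds with $R=1$ and gives $\|e_T\|_\infty\le\epsilon/2$.

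In (ii), each state is visited at each time with conditional probability at least $1/(SH)$. Hence $\PP(R>j)\le STe^{-j/(SH)}$. Summing over $j\ge0$ gives $\E R\le1+SH(1+\log(ST))\le SH(2+\log(ST))$. Taking expectations in \eqref{eq:R} completes the proof.
\end{proof}

\end{document}
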